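\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm,bbm}
\usepackage[numbers]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\DeclareMathOperator{\trace}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[One-bit compressed sensing]{Universal one-bit compressed sensing of binary vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study how many fixed sign measurements are needed to recover every binary vector of length $n$ with at most $k$ ones. Counting gives a lower bound of order $k\log(n/k)$, whereas the known designs use about $k^{3/2}$ measurements. We show that $O(k\log k\log n)$ measurements suffice, which determines the answer up to logarithmic factors. Decoding is by linear optimization, and $b$ adversarial bit flips cost only $O(k\sqrt{b\log n}+b\sqrt k)$ further measurements. The design consists of families of parallel hyperplanes. Their ranges are set by a joint quadratic bound, which resembles one used in the convexification of the 0-1 loss, in place of a big-M bound for each family. The same inequality, used in reverse, shows that planks covering the Euclidean unit ball $r$ times have total width at least $2\sqrt r$. This is sharp within a factor of two in high dimension.

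\medskip\noindent
\textbf{Keywords}. One-bit compressed sensing, 0-1 loss, convexification, plank coverings, linear optimization.
\end{abstract}
\maketitle

\section{Introduction}

Given a matrix $\bm A\in\R^{m\times n}$ with rows $\bm{a_1},\dots,\bm{a_m}$, consider the one-bit compressed sensing model of \citet{BB08}, in which a sparse vector $\bm x$ is observed only through the bits
\begin{equation}\label{eq:model}
y_i(\bm x)=\ind{\bm{a_i^\top x}\ge0},\qquad i=1,\dots,m.
\end{equation}
Our signals are the vectors of
$$X=\big\{\bm x\in\{0,1\}^n:\ \bm{1^\top x}\le k\big\}.$$
The matrix is \emph{universal} if $\bm y(\bm x)$ determines $\bm x$ for every $\bm x\in X$. Thus the measurements are nonadaptive, and the signal may be chosen by someone who knows them. How many rows does a universal matrix need?

There are only $2^m$ outcomes, so $m\ge k\log_2(n/k)$. In the other direction, \citet{JLBB13} show that $O((k/\epsilon)\log(n/\epsilon))$ Gaussian rows determine the direction of every $k$-sparse vector to accuracy $\epsilon$, and \citet{MM22} give an efficient decoder with essentially this many rows. Neighboring vectors of $X$ can form an angle as small as about $k^{-1/2}$, so exact recovery by this route takes $O(k^{3/2}\log n)$ rows. \citet{FGM19} treat binary signals directly and obtain $\tilde O(k\log(n/k)+k^{3/2})$, leaving the gap to the counting bound open. To the best of our knowledge, the exponent $3/2$ has not been improved.

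Related problems suggest that a superlinear exponent might be necessary. For real signals with arbitrary magnitudes, universal support recovery takes $\tilde\Theta(k^2)$ rows \citep{GNJN13,ABK17}. When the magnitudes have bounded ratio, $\tilde O(k)$ rows yield a slightly enlarged support \citep{MP22}, but Gaussian matrices need $\tilde\Omega(k^{3/2})$ rows for the exact support, under mild conditions on the parameters \citep{BBCS22}. The exponent $3/2$ also appears in the designs of \citet{DJKRS20} for threshold group testing. Nonetheless, for binary signals the correct exponent is $1$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all integers $2\le k\le n$ and $b\ge0$, there is a matrix $\bm A\in\R^{m\times n}$ with
$$m\le C\left(k\log k\log n+k\sqrt{b\log n}+b\sqrt k\right)$$
and the following property. Every $\bm x\in X$ is recovered exactly, by solving $O(\log^2k)$ linear programs, from any word that differs from $\bm y(\bm x)$ in at most $b$ positions. A random construction yields such a matrix with probability at least $1-1/n$.
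\end{theorem}

\subsection*{Step functions, quantization and convexification}
One step of our design resembles an idea of \citet{CGH24} for support vector machines. The usual relaxation of the 0-1 loss bounds each margin $\bm{g_i^\top z}$ by its own large constant $M$, and is weak because it lets all margins be extreme together. They instead bound each step function from below by a loss of curvature proportional to $-\gamma_i$, and charge all the curvatures to a single quadratic term through the condition
\begin{equation}\label{eq:budget}
\bm Q-\sum_i\gamma_i\bm{g_ig_i^\top}\succeq0.
\end{equation}
A quantizer presents the same difficulty. Reading $\bm{g_i^\top z}$ from signs requires thresholds throughout its range, so a big-M bound on the range is paid for in measurements. We use Markov's inequality and a similar quadratic bound, restricted to sparse vectors, to find much shorter ranges, most of which contain any given signal. Our lower bound for planks uses their condition \eqref{eq:budget} in reverse.

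The other ingredients have precedents. \citet{LBDB11} observe that a fraction of saturated measurements can be tolerated, and \citet{KP22} study group tests whose counts are capped. Halving the error with successively smaller blocks of measurements is common in sparse recovery, e.g., see \cite{GLPS12}, and so is $\ell_1$ regression against gross errors \citep{CT05}. What is new here is that the range and the resolution both vary with the block, in such a way that every block costs $O(k\log n)$ bits.

\subsection*{Contributions and outline}
We give a universal design that \textit{(i)} has a nearly optimal number of rows, \textit{(ii)} is decoded by linear optimization, and \textit{(iii)} corrects bit flips much more cheaply than repetition. We also determine, within a factor of two, the least total width of a multiple covering of a high-dimensional ball by planks.

In \S\ref{sec:bigM} we introduce the families of parallel measurements and discuss their big-M version. In \S\ref{sec:convex} we derive the shorter ranges and prove the result on planks. In \S\ref{sec:lp} we define the matrix and the decoder, and prove Theorem~\ref{thm:main}.

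\subsection*{Notation}
Vectors and matrices are in bold, and $\bm 1$ is the vector of ones. We write $[r]=\{1,\dots,r\}$, and $\ind{\cdot}$ for the indicator of a condition. For binary vectors, $|\bm x|$ is the number of ones and $d(\bm x,\bm x')$ is the Hamming distance. Logarithms are natural unless a base is shown, and $L=\log(2n)$. The constants in $O(\cdot)$ are absolute, and a tilde hides logarithmic factors. We have not optimized numerical constants.

\section{Ladders and the big-M range}\label{sec:bigM}

The measurements \eqref{eq:model} are invariant under scaling, so we normalize the signals. For a power of two $K$, define
$$X_K=\big\{\bm x\in\{0,1\}^n:\ K/4<|\bm x|\le K\big\},\qquad \bm z_K(\bm x)=K\bm x/|\bm x|\quad(\bm x\ne\bm0).$$
If $\bm x\in X_K$ and $\bm z=\bm z_K(\bm x)$, then every nonzero entry of $\bm z$ is at least $1$, and
\begin{equation}\label{eq:norms}
\|\bm z\|_1\le K,\qquad \|\bm z\|_2^2\le4K.
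\end{equation}
Moreover, for every nonzero binary vector $\bm x'$,
\begin{equation}\label{eq:hamming}
\|\bm z_K(\bm x)-\bm z_K(\bm x')\|_1=2K\left(1-\frac{\bm{x^\top x'}}{\max\{|\bm x|,|\bm x'|\}}\right)\le\frac{2K\,d(\bm x,\bm x')}{|\bm x|}\le8\,d(\bm x,\bm x').
\end{equation}

The \emph{ladder} with direction $\bm g\in\R^n$, spacing $\delta>0$ and range $H\ge\delta$ consists of the rows
\begin{equation}\label{eq:ladder}
K\bm g-\ell\delta\bm 1,\qquad \ell\in\Z,\quad|\ell|\le J:=\lceil H/\delta\rceil.
\end{equation}
There are at most $5H/\delta$ of them. Since $(K\bm g-\ell\delta\bm1)^\top\bm x=|\bm x|(\bm{g^\top z}-\ell\delta)$, they compare $\bm{g^\top z}$ with the thresholds $\ell\delta$. If $p$ of the received bits of the ladder are ones, we call $\delta(p-J-1)$ its \emph{reading}. We say that the ladder \emph{overflows} if $|\bm{g^\top z}|\ge H$. If it does not overflow and none of its bits is flipped, its reading is $\delta\lfloor\bm{g^\top z}/\delta\rfloor$, which is within $\delta$ of $\bm{g^\top z}$.

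\subsection*{Cost of the big-M range}
The following count is only for motivation. Suppose that $\bm z$ is known to within $\ell_1$ distance $t$. As we show in \S\ref{sec:lp}, about $t\log n$ ladders with Gaussian directions and spacing of order $\sqrt t$ halve this distance. To rule out overflow, one would use a range $M$ that bounds $|\bm{g^\top z}|$ for all signals. A signal can be supported on the largest entries of $\bm g$, so $M$ is at least of order $K$. The step then costs about $K\sqrt t\log n$ rows, and $t=K$ returns the exponent $3/2$. The typical size of $|\bm{g^\top z}|$ is only $\sqrt K$, but that range is too short for small $t$, where one signal can overflow all the ladders. The appropriate range lies between these two values and depends on the number of ladders.

\section{Ranges via a quadratic bound}\label{sec:convex}

Consider $r$ ladders with directions $\bm{g_i}$ and ranges $H_i$. The number that do not overflow is a sum of 0-1 losses in $\bm z$, and we need a lower bound on its minimum over the signals. With both of its parameters equal to one, the conic loss of \cite[Proposition~1]{CGH24} is $\mathcal L^*(u)=\max\{1-u^2,0\}$ for $u\ge0$. It underestimates $\ind{u<1}$. Setting $\gamma_i=H_i^{-2}$, we find that
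\begin{equation}\label{eq:certificate}
\sum_{i=1}^r\ind{|\bm{g_i^\top z}|<H_i}\ \ge\ \sum_{i=1}^r\mathcal L^*\!\left(\frac{|\bm{g_i^\top z}|}{H_i}\right)\ \ge\ r-\bm{z^\top}\Big(\sum_{i=1}^r\gamma_i\bm{g_ig_i^\top}\Big)\bm z.
\end{equation}
Hence, under \eqref{eq:budget}, at most $\bm{z^\top Qz}$ ladders overflow. Larger curvatures mean shorter ladders. Since the quadratic form only has to be controlled on the signals, we can take the curvatures larger than \eqref{eq:budget} would allow on all of $\R^n$.

\subsection{Derivation of the range}
We use two standard properties of Gaussian matrices, proved in Appendix~\ref{sec:gaussian}.

\begin{lemma}\label{lem:gaussian}
Let $\bm G\in\R^{r\times n}$ have independent standard normal entries, and let $\sigma=\sqrt{r/(512L)}$. With probability at least $1-2\exp(-r/128)$, every $\bm v\in\R^n$ satisfies
\begin{subequations}\label{eq:regular}
\begin{align}
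\|\bm{Gv}\|_2&\le2\sqrt r\,\max\{\|\bm v\|_2,\ \|\bm v\|_1/\sigma\},\label{eq:upper}\\
\|\bm{Gv}\|_1&\ge\tfrac12r\|\bm v\|_2\qquad\text{if }\|\bm v\|_1\le\sigma\|\bm v\|_2.\label{eq:lower}
\end{align}
\end{subequations}
\end{lemma}

\begin{proposition}\label{prop:range}
Suppose that $\bm G$, with rows $\bm{g_1},\dots,\bm{g_r}$, satisfies \eqref{eq:upper}, and let
\begin{equation}\label{eq:range}
H^2=2^{13}K+2^{20}\,\frac{K^2L}{r}.
\end{equation}
Then, for every $\bm z$ satisfying \eqref{eq:norms}, at most $r/512$ indices $i$ have $|\bm{g_i^\top z}|\ge H$.
\end{proposition}
\begin{proof}
By \eqref{eq:upper} and \eqref{eq:norms},
$$\|\bm{Gz}\|_2^2\le4r\left(4K+\frac{512K^2L}{r}\right)=\frac{rH^2}{512}.$$
The claim is now \eqref{eq:certificate} with $H_i=H$ for all $i$.
\end{proof}

When $r$ is of order $tL$ with $t\le K$, the range \eqref{eq:range} is of order $K/\sqrt t$. Each ladder then has $O(K/t)$ rows, and the $r$ ladders together have $O(KL)$ rows, whatever the value of $t$.

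\subsection{Interpretation as a covering by planks}
This subsection shows that, on the Euclidean ball, the certificate \eqref{eq:certificate} cannot be substantially improved. It is not used in the proof of Theorem~\ref{thm:main}.

A \emph{plank} of width $2t$ is a set $\{\bm z:|\bm{u^\top z}-\beta|\le t\}$ with $\|\bm u\|_2=1$ and $t>0$. Each ladder fills a plank, at a cost proportional to its width, and Proposition~\ref{prop:range} says that these planks cover each signal many times. By the theorem of \citet{Bang51}, covering the unit ball once takes total width $2$. Covering it $r$ times turns out to cost a factor of order $\sqrt r$ more, and not $r$.

\begin{theorem}\label{thm:planks}
If every point of the unit ball of $\R^n$ lies in at least $r$ members of a finite family of planks, then their total width is at least $2\sqrt r$. If $n\ge2r$, there is such a family of total width $4\sqrt r$.
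\end{theorem}
\begin{proof}
For the second statement, take the planks $|z_j|\le1/\sqrt r$ for $j\in[2r]$. By \eqref{eq:certificate}, a point of the ball lies in at least $2r-r\|\bm z\|_2^2\ge r$ of them.

For the first statement, let the planks have parameters $(\bm{u_i},\beta_i,t_i)$, and set $\tau=\sum_it_i$. After enlarging the widths by an arbitrarily small amount, we may assume that the open planks cover the ball $r$ times. After restricting to a subspace, we may assume that the $\bm{u_i}$ span $\R^n$. Define the positive definite matrix
$$\bm Q=\Big(\tau\sum_it_i\bm{u_iu_i^\top}\Big)^{1/2},\qquad\text{so that}\quad\trace(\bm Q^2)=\tau^2.$$
Let $\mathcal L_i(s)=-s^2$ if $|s|\le t_i$, and $\mathcal L_i(s)=t_i^2-2t_i|s|$ otherwise. This loss is concave and continuously differentiable, with $|\mathcal L_i'|\le2t_i$. Hence the function
$$\Phi(\bm z)=\bm{z^\top Qz}+\sum_i\mathcal L_i(\bm{u_i^\top z}-\beta_i)$$
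has a minimizer $\bm z$ over $\R^n$.

The first-order condition reads $\bm{Qz}=\sum_is_i\bm{u_i}$ with $|s_i|\le t_i$. Setting $\bm w=\bm Q^{-1}\bm z$ and using the Cauchy--Schwarz inequality, we get
$$\|\bm z\|_2^2=\sum_is_i\bm{u_i^\top w}\le\Big(\tau\sum_it_i(\bm{u_i^\top w})^2\Big)^{1/2}=\|\bm{Qw}\|_2=\|\bm z\|_2.$$
Thus $\bm z$ is in the unit ball, and the set $I$ of open planks containing $\bm z$ has at least $r$ elements.

The losses indexed by $I$ are quadratic near $\bm z$, and the others are concave. Therefore, for all sufficiently small $\bm v$,
$$0\le\tfrac12\big(\Phi(\bm z+\bm v)+\Phi(\bm z-\bm v)\big)-\Phi(\bm z)\le\bm{v^\top Qv}-\sum_{i\in I}(\bm{u_i^\top v})^2.$$
In other words, the planks in $I$ satisfy \eqref{eq:budget}: the matrix $\bm N=\sum_{i\in I}\bm{u_iu_i^\top}$ obeys $\bm Q\succeq\bm N\succeq0$. It follows that
$$r\le|I|\le\sum_{i,j\in I}(\bm{u_i^\top u_j})^2=\trace(\bm N^2)\le\trace(\bm{NQ})\le\trace(\bm Q^2)=\tau^2.\qedhere$$
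\end{proof}

The minimization above is a smoothed form of Bang's argument, and the matrix square root is borrowed from \citet{Ball91}. For planks of equal width centered at the origin, the lower bound is also implied by the strong polarization inequality proposed by Ball and Frenkel, see \cite{Amb09}.

\section{Recovery via linear optimization}\label{sec:lp}

We now define $\bm A$. For every power of two $K<2k$ and every $t\in\{K,K/2,\dots,1\}$, it has a \emph{block} $(K,t)$ with parameters
\begin{equation}\label{eq:parameters}
r=\lceil2^{17}tL\rceil+512b,\qquad\delta=\sqrt t/64.
\end{equation}
To form the block, draw a matrix $\bm G\in\R^{r\times n}$ with independent standard normal entries. For each of its rows, include the ladder \eqref{eq:ladder} with that direction, spacing $\delta$ and range \eqref{eq:range}. In addition, $\bm A$ has a \emph{coarse block} of $r_0=\lceil128kL\rceil+16b$ independent standard Gaussian rows, which separates signals of very different weights.

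Let $\bm q\in\R^r$ be the vector of readings of block $(K,t)$. Given an estimate $\bm{\hat z}$ of the normalized signal, we solve the linear program
\begin{subequations}\label{eq:lp}
\begin{align}
\min_{\bm w\in\R^n}\;&\|\bm q-\bm{Gw}\|_1\\
\text{s.t. }&\|\bm w-\bm{\hat z}\|_1\le t,
\end{align}
\end{subequations}
and round an optimal solution $\bm w$, chosen by any fixed rule, by setting $x_j'=\ind{w_j\ge1/2}$. This step halves the error.

\begin{proposition}\label{prop:halving}
Suppose that the matrix $\bm G$ of block $(K,t)$ satisfies \eqref{eq:regular}. Let $\bm x\in X_K$ and $\bm z=\bm z_K(\bm x)$, and suppose that at most $b$ bits of $\bm y(\bm x)$ are flipped. If $\|\bm{\hat z}-\bm z\|_1\le t$, then
$$d(\bm x,\bm x')\le t/16,\qquad\bm x'\ne\bm0,\qquad\|\bm z_K(\bm x')-\bm z\|_1\le t/2.$$
\end{proposition}
\begin{proof}
Let $B\subseteq[r]$ index the ladders that overflow or contain a flipped bit. By Proposition~\ref{prop:range} and \eqref{eq:parameters}, $|B|\le r/512+b\le r/256$. The vector $\bm\xi=\bm q-\bm{Gz}$ satisfies $|\xi_i|\le\delta$ for $i\notin B$.

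Let $\bm v=\bm w-\bm z$. Since $\bm z$ is feasible for \eqref{eq:lp}, we have $\|\bm v\|_1\le2t$ and
$$0\ge\sum_{i=1}^r\big(|\xi_i-\bm{g_i^\top v}|-|\xi_i|\big)\ge\sum_{i\notin B}\big(|\bm{g_i^\top v}|-2\delta\big)-\sum_{i\in B}|\bm{g_i^\top v}|.$$
Rearranging and applying the Cauchy--Schwarz inequality on $B$ gives
\begin{equation}\label{eq:optimality}
\|\bm{Gv}\|_1\le2r\delta+2\sum_{i\in B}|\bm{g_i^\top v}|\le2r\delta+\frac{\sqrt r}{8}\|\bm{Gv}\|_2.
\end{equation}
We claim that $\|\bm v\|_2\le\sqrt t/8$.

\noindent$\bullet$ \emph{Case 1: $\|\bm v\|_1>\sigma\|\bm v\|_2$.} By \eqref{eq:parameters}, $\sigma\ge16\sqrt t$. Hence $\|\bm v\|_2<2t/\sigma\le\sqrt t/8$.

\noindent$\bullet$ \emph{Case 2: $\|\bm v\|_1\le\sigma\|\bm v\|_2$.} Substituting \eqref{eq:regular} in \eqref{eq:optimality} gives $\frac r2\|\bm v\|_2\le2r\delta+\frac r4\|\bm v\|_2$. Hence $\|\bm v\|_2\le8\delta=\sqrt t/8$.

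Every entry of $\bm z$ is either $0$ or at least $1$, so $x_j'\ne x_j$ implies $|v_j|\ge1/2$. Therefore $d(\bm x,\bm x')\le4\|\bm v\|_2^2\le t/16$. This is less than $|\bm x|$, because $t\le K<4|\bm x|$, so $\bm x'\ne\bm0$. The last inequality follows from \eqref{eq:hamming}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first count the rows. By \eqref{eq:range} and \eqref{eq:parameters}, and since $t\le K$, the number of rows of block $(K,t)$ is at most
$$\frac{5rH}{\delta}=O\left(\frac{r\sqrt K+K\sqrt{rL}}{\sqrt t}\right)=O\left(KL+\frac{K\sqrt{bL}+b\sqrt K}{\sqrt t}\right).$$
Summing over $t$ gives $O\big(KL\log(2K)+K\sqrt{bL}+b\sqrt K\big)$. Summing over the powers of two $K<2k$ and adding $r_0$ gives the stated bound on $m$.

Next, consider two events.

\noindent\textit{(i)} The matrix $\bm G$ of every block $(K,t)$ satisfies \eqref{eq:regular}. There are at most $(2n)^2$ blocks, each with $r\ge2^{17}L$. By Lemma~\ref{lem:gaussian}, this event fails with probability at most $2(2n)^{-1022}$.

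\noindent\textit{(ii)} For all $\bm x,\bm x'\in X$ with $|\bm x'|<|\bm x|/2$, the words $\bm y(\bm x)$ and $\bm y(\bm x')$ differ in more than $2b$ positions of the coarse block. If $\bm x'\ne\bm0$, the cosine of the angle between the two vectors is at most $\sqrt{|\bm x'|/|\bm x|}<1/\sqrt2$, so a Gaussian row gives different bits with probability at least $1/4$. If $\bm x'=\bm0$, this probability is $1/2$. By Hoeffding's inequality, more than $r_0/8\ge2b$ bits differ, except with probability $\exp(-r_0/32)\le\exp(-4kL)$. There are at most $\exp(2kL)$ pairs, so this event fails with probability at most $(2n)^{-2}$.

Both events hold with probability at least $1-1/n$, and we assume them from now on. The rest of the argument is deterministic, so it covers all signals and all patterns of flips.

Given a received word, the \emph{decoder for $K$} starts from $\bm{\hat z}=\bm0$. For $t=K,K/2,\dots,1$, it computes $\bm x'$ from block $(K,t)$ and replaces $\bm{\hat z}$ by $\bm z_K(\bm x')$. It outputs the last $\bm x'$, and stops without output if it ever finds $\bm x'=\bm0$. Suppose that the word is within distance $b$ of $\bm y(\bm x)$ for some $\bm x\in X_K$. Initially $\|\bm{\hat z}-\bm z_K(\bm x)\|_1=K$, so by induction Proposition~\ref{prop:halving} applies at every step. At $t=1$ it gives $d(\bm x,\bm x')\le1/16$, so the output is $\bm x$.

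We deduce that
\begin{equation}\label{eq:distance}
d\big(\bm y(\bm x),\bm y(\bm x')\big)>2b\qquad\text{for all distinct }\bm x,\bm x'\in X.
\end{equation}
Indeed, assume $|\bm x|\ge|\bm x'|$. If $|\bm x'|<|\bm x|/2$, this is event \textit{(ii)}. Otherwise, let $K$ be the power of two with $|\bm x|\le K<2|\bm x|$. Then $K<2k$, and both vectors lie in $X_K$. If \eqref{eq:distance} failed, some word would be within distance $b$ of both $\bm y(\bm x)$ and $\bm y(\bm x')$. The output of the decoder for $K$ on that word would then equal both $\bm x$ and $\bm x'$, which is impossible.

Finally, to decode, run the decoder for every $K$ and add $\bm0$ to the list of outputs. This takes $O(\log^2k)$ linear programs. The list contains the true signal, since every nonzero vector of $X$ lies in some $X_K$ with $K<2k$. By \eqref{eq:distance}, the true signal is the only vector of $X$ whose measurements are within distance $b$ of the received word, and this identifies it in the list.
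\end{proof}

The number of rows can be compared with two lower bounds. For $b=0$ and $k\le n^{1-\epsilon}$ with $\epsilon>0$ fixed, it exceeds the counting bound by a factor $O(\log k)$. For $b\ge k\log n$ it is $O(b\sqrt k)$, which is optimal. Indeed, any matrix correcting $b$ flips satisfies \eqref{eq:distance}, so more than $2b$ of its rows separate the endpoints of each edge of a $k$-dimensional cube contained in $X$. A single hyperplane does so for only an $O(1/\sqrt k)$ fraction of the edges \citep{ONeil71}.

\section{Conclusions}
We showed that $\tilde\Theta(k)$ nonadaptive sign measurements are necessary and sufficient to recover all binary vectors with at most $k$ ones. The improvement over $k^{3/2}$ comes from replacing individual big-M bounds on the measurements by one quadratic bound on all of them. We do not know whether the factor $\log k$ or the term $k\sqrt{b\log n}$ in Theorem~\ref{thm:main} is necessary; Theorem~\ref{thm:planks} establishes a square-root law only for the ball. The rounding step uses the discreteness of the signals, so our argument does not cover exact support recovery for real signals of bounded dynamic range.

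\appendix
\section{Estimates for Gaussian matrices}\label{sec:gaussian}

The argument is standard, e.g., see \cite{PV14}. For a compact subset $T$ of the unit ball, let $\omega(T)=\E\max_{\bm v\in T}\bm{g^\top v}$, where $\bm g$ is a standard Gaussian vector. We use three classical facts \citep{LT91}.

\noindent$\bullet$ \emph{Chevet's inequality:} $\E\max_{\bm v\in T}\|\bm{Gv}\|_2\le\sqrt r+\omega(T)$.

\noindent$\bullet$ \emph{Symmetrization and contraction:} with independent uniform signs $\varepsilon_i$,
$$\E\max_{\bm v\in T}\big(\E\|\bm{Gv}\|_1-\|\bm{Gv}\|_1\big)\le2\,\E\max_{\bm v\in T}\sum_{i=1}^r\varepsilon_i\bm{g_i^\top v}=2\sqrt r\,\omega(T).$$

\noindent$\bullet$ \emph{Concentration:} a function of $\bm G$ that is $\lambda$-Lipschitz in the Frobenius norm exceeds its mean by $s$ with probability at most $\exp(-s^2/(2\lambda^2))$.

\begin{proof}[Proof of Lemma~\ref{lem:gaussian}]
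Let $T=\{\bm v:\|\bm v\|_2\le1,\ \|\bm v\|_1\le\sigma\}$. Then
$$\omega(T)\le\sigma\,\E\|\bm g\|_\infty\le\sigma\sqrt{2L}=\sqrt r/16.$$
The function $\max_{\bm v\in T}\|\bm{Gv}\|_2$ is $1$-Lipschitz and has mean at most $17\sqrt r/16$. Hence it exceeds $2\sqrt r$ with probability less than $\exp(-r/128)$. By homogeneity, this gives \eqref{eq:upper}.

Next, $\E\|\bm{Gv}\|_1=\sqrt{2/\pi}\,r\|\bm v\|_2$. The function
$$\max_{\bm v\in T}\big(\sqrt{2/\pi}\,r\|\bm v\|_2-\|\bm{Gv}\|_1\big)$$
is $\sqrt r$-Lipschitz and has mean at most $r/8$. Hence it exceeds $r/4$ with probability at most $\exp(-r/128)$. Outside this event, every $\bm v\in T$ with $\|\bm v\|_2=1$ satisfies $\|\bm{Gv}\|_1\ge(\sqrt{2/\pi}-1/4)r\ge r/2$. By homogeneity, this gives \eqref{eq:lower}.
\end{proof}

\end{document}
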